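\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{boxed}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WCET}{\mathit{WCET}}
\newcommand{\Extra}{\mathtt{Extra}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_V}

\begin{document}

\begin{frontmatter}
\title{Approximating Maximum Termination Time in Time Linear in the Zone Graph
for Diagonal-Free Timed Automata with a Fixed Number of Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives an algorithm that obtains the worst case execution time (WCET) of any
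diagonal-free timed automaton from its ordinary zone graph, built without an observer clock
and without subsumption. The algorithm decides whether the WCET is infinite, and otherwise
returns a safe bound within a factor $1+\eps$ of it. For $\eps=0$ it returns the exact value.
Let the zone graph have size $N$, let $k$ clocks be compared with upper bounds, and let $M$
be the largest constant. The running time is $N\cdot O(\min\{M,\,k\log(2M)/\eps\})^{k-1}$
times a polynomial in the size of the automaton. For fixed $k$ this is a fully polynomial
approximation scheme that is linear in the zone graph. For $k=1$ it is an exact algorithm
that is linear in the zone graph. Earlier zone-based algorithms keep an exact observer clock,
which can enlarge the graph exponentially already for two clocks. We also show that the exact
problem is NP-hard for $k=2$ even when the zone graph is given, and that under the Strong
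Exponential Time Hypothesis the exponent $k-1$ cannot be lowered for any fixed $k\geq 2$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper studies the worst case execution time (WCET) of a timed automaton (TA), that is,
the supremum of the durations of the runs that lead from its initial location to a final one.
Cycles cause two difficulties. They may make the WCET infinite, and they may make it finite
but attainable only after a very large number of iterations.

Tools analyse a TA through its extrapolated zone graph. This graph tells which sequences of
edges can be executed, but not how long they take. Consider an automaton $\A_1$ with one
location, both initial and final, and one loop that has the guard $x\leq 1\land z\leq 2^n$
and resets $x$. Let $\A_2$ be the same automaton, except that the loop also resets $z$.
Under $LU$-extrapolation, each of the two zone graphs is a single node with a loop. Yet
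$\WCET(\A_1)=2^n$ and $\WCET(\A_2)=\infty$. The usual remedy is to add an observer clock
$\delta$ that is never reset. The exploration of $\A_1$ then passes through $2^n$ zones, and
that of $\A_2$ needs a special test in order to stop.

In \cite{ARF16} Al-Bataineh, Reynolds and French propose such a test, together with a partial
extrapolation that leaves $\delta$ exact. Their main theorem states that the resulting
algorithm terminates and computes the WCET of every diagonal-free TA. Its cost is expressed
in the number of zones generated \emph{with} the observer. This number can be exponential in
the size of the ordinary zone graph, even for acyclic automata with two clocks. Moreover, the
test as printed can report an infinite WCET for an automaton whose WCET is finite
(Section~\ref{sec:observer}).

We show that the observer can be dispensed with. Let $\A$ be a diagonal-free TA with
constants in binary, let $M$ be its largest constant, and let $k\geq1$ be the number of its
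clocks that are compared with upper bounds. Let $N$ be the size of its ordinary zone graph
under $M$-extrapolation or $LU$-extrapolation. The contributions are as follows.

\begin{enumerate}
\item Given this graph and $\eps\in[0,1]$, we compute $B\in\Nat\cup\{\infty\}$ with
\[
\WCET(\A)\leq B\leq(1+\eps)\,\WCET(\A)
\]
in time $N\cdot|\A|^{O(1)}\cdot O(\min\{M,\,k\log(2M)/\eps\})^{k-1}$
(Theorems~\ref{thm:main} and~\ref{thm:time}). Cycles, Zeno runs, strict guards and unbounded
clocks are all allowed. The case $\eps=0$ gives the exact computation sought in \cite{ARF16},
with an explicit time bound. For fixed $k$ and $\eps>0$, the overhead per element of the zone
graph depends on the constants only through their bit length.

\item The exact problem is NP-hard for $k=2$, even with the zone graph as part of the input.
Under the Strong Exponential Time Hypothesis (SETH), for every fixed $k\geq2$, the exponent
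$k-1$ is optimal both for $1/\eps$ and for $M$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The algorithm rests on one structural fact. Once the zone graph is known, the guards
$x\geq c$ and $x>c$ affect the WCET only through the least value of each clock in each zone.
What remains is a system of upper bounds. Such a system tolerates relative errors, so clocks
can be replaced by floating-point counters. It is also monotone, so each strongly connected
component of the resulting graph can be evaluated in one step.

Throughout, the nodes of the zone graph are merged when they are equal, and not when one is
included in another. The number $N$ can itself be exponential in $|\A|$. We bound what the
WCET costs in addition to this graph.

\paragraph{Related Work}

Courcoubetis and Yannakakis \cite{CY92} solved the minimum and maximum delay problems by means
of the region graph. Optimal reachability in weighted TA, which includes the WCET problem, is
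PSPACE-complete \cite{BBBR07}. The size of the region graph grows with the magnitude of the
constants, however small the zone graph may be. Reachability is PSPACE-complete already for
two clocks \cite{FJ15}, so an approximation in time polynomial in $|\A|$ alone is not to be
expected.

Zone-based algorithms for optimal times and time bounds are given in \cite{BFH01,BLR05,ARF16},
and the acceleration of cycles is considered in \cite{ARF15}. The most general zone-based
algorithm that we know is that of Bouyer, Colange and Markey \cite{BCM16}. It explores priced
zones with an inclusion test that allows unbounded clocks, and it terminates when the
generated costs have a uniform lower bound. These explorations carry exact timing information
in their symbolic states. Corollary~\ref{cor:blowup} shows that this can cost an exponential
factor, also with the test of \cite{BCM16}. We know of no earlier algorithm that approximates
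the WCET within a guaranteed factor in time polynomial in $|\A|$ and the ordinary zone graph,
even for two clocks.

The practice of measuring complexity against the zone graph comes from the work of Herbreteau,
Srivathsan and Walukiewicz on non-Zeno runs. In \cite{HSW12} they show that one auxiliary
clock can enlarge the graph exponentially, and they avoid that clock. In \cite{HS13}
Herbreteau and Srivathsan show that non-Zenoness is NP-complete given the $LU$-extrapolated
graph, when the number of clocks is unbounded. Those results are qualitative and do not
estimate a finite WCET.

Several of our tools are borrowed. The reading of a path as a system of difference constraints
is classical \cite{Dill90,CLRS}. The counters are a deterministic relative of Morris's
approximate counter \cite{Morris78}, driven by ticks of several granularities as in timing
wheels \cite{VL87}. The lower bound starts from the hardness of Subset Sum proved by Abboud,
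Bringmann, Hermelin and Shabtay \cite{ABHS19}, and adapts the usual encoding of Subset Sum as
a multi-criteria path problem.

The paper is organised as follows. Section~\ref{sec:prelim} recalls TA and zone graphs.
Section~\ref{sec:observer} examines the algorithm of \cite{ARF16} and the cost of an observer.
Section~\ref{sec:method} removes the lower bounds and introduces the counters.
Section~\ref{sec:algorithm} presents the algorithm, Section~\ref{sec:complexity} gives upper
and lower complexity bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in
the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Timed Automata}

\begin{defn}
A (diagonal-free) timed automaton \cite{AD94} is a tuple $\A=(L,l_0,L_F,X,E)$, where $L$ is a
finite set of locations, $l_0\in L$ is initial, $L_F\subseteq L$ is the set of final
locations, and $X$ is a finite set of clocks. Each edge in the finite set $E$ has a source, a
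target, a set of clocks that it resets, and a guard. A guard is a conjunction of \emph{upper
bounds} $x<c$, $x\leq c$ and \emph{lower bounds} $x>c$, $x\geq c$, with $x\in X$ and
$c\in\Nat$.
\end{defn}

An equality counts as two bounds. Location invariants need no separate treatment. They are
convex, so it suffices to add to each guard the invariant of the source, and the invariant of
the target with the reset clocks replaced by $0$.

We write $|\A|$ for the size of $\A$ with constants in binary, and $M$ for the maximum of $1$
and its constants. Let $Y$ be the set of clocks, and $K$ the set of constants, that occur in
upper bounds. Put $k=|Y|$. If $k=0$ then every delay can be prolonged at will and the problem
is trivial, so we assume $k\geq1$.

A \emph{path} $\pi=e_1\cdots e_n$ is a sequence of consecutive edges starting at $l_0$. For
$1\leq j\leq n+1$, let $\rho(x,j)$ be the largest $i<j$ such that $e_i$ resets $x$, or $0$ if
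there is none.

\begin{defn}
A \emph{schedule} for $\pi$ is a sequence of reals $0=t_0\leq t_1\leq\dots\leq t_n$. It is
\emph{valid} if, for each $j$, the values $t_j-t_{\rho(x,j)}$ of the clocks $x$ satisfy the
guard of $e_j$. The path is \emph{executable} if it has a valid schedule. In that case $D(\pi)$
is the supremum of $t_n$ over its valid schedules. We put
\[
\WCET(\A)=\sup\{D(\pi):\pi\text{ is executable and ends in }L_F\},\qquad\sup\emptyset=0 .
\]
\end{defn}

The choice $L_F=L$ gives the supremum over all finite and infinite runs, which is the formal
definition used in \cite{ARF16}. For an executable $\pi$, let $R_\pi$ be the set of clock
valuations that valid schedules produce just after the last edge. Let $\mu(\pi,x)$ be the
infimum of $x$ over $R_\pi$.

\subsection{Zones and Extrapolation}

A zone is a set of non-negative valuations defined by integer bounds on clocks and on
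differences of clocks. The successor of a zone by an edge is obtained by letting time pass,
intersecting with the guard and applying the resets. The \emph{zone graph} for an operator
$\Extra$ has the root $(l_0,\Extra(\{\mathbf 0\}))$. From a node $(l,Z)$, an edge $e$ from $l$
to $l'$ with a non-empty successor $Z'$ gives an arc labelled $e$ to $(l',\Extra(Z'))$.

We use the following facts from \cite{BBLP06}. Let $\mathsf L(x)$ and $\mathsf U(x)$ be at
least as large as the constants in the lower and the upper bounds on $x$, respectively. Write
$v\preceq v'$ if, for every clock $x$,
\[
v'(x)<v(x)\Rightarrow v'(x)>\mathsf L(x)
\qquad\text{and}\qquad
v'(x)>v(x)\Rightarrow v(x)>\mathsf U(x).
\]
Then $\preceq$ is a preorder and a simulation, in which $v'$ simulates $v$. Each of the
operators $\Extra_M$, $\Extra^+_M$, $\Extra_{LU}$ and $\Extra^+_{LU}$ yields a finite zone
graph and satisfies
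\begin{equation}\label{eq:extra}
Z\subseteq\Extra(Z)\subseteq\{v: v\preceq v'\text{ for some }v'\in Z\}.
\end{equation}
The same holds for location-dependent bounds \cite{BBFL03,BBLP06}. These need only dominate
the constants with which $x$ can be compared, from the given location, before its next reset.

\subsection{The Skeleton of a Zone Graph}

The algorithm reads very little of each zone.

\begin{defn}\label{def:skeleton}
A \emph{skeleton} of $\A$ is a finite graph with a root $q_0$ and with arcs labelled by edges
of $\A$. Each node $q$ carries a location and integers $b_q(x)\in[0,M]$ for $x\in Y$. Two
conditions are required.
\begin{itemize}
\item[(S1)] The label sequences of the paths from $q_0$, called \emph{root paths}, are exactly
the executable paths of $\A$. A root path and its label end at the same location.
\item[(S2)] If a root path with label $\pi$ ends in $q$, then $b_q(x)\leq\mu(\pi,x)$. Equality
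holds whenever there is an executable path $\pi\pi'e$ such that $\pi'$ does not reset $x$ and
$e$ has an upper bound on $x$.
\end{itemize}
The size $N$ of the skeleton is its number of nodes and arcs.
\end{defn}

\begin{lem}\label{lem:skeleton}
For each of the four operators above, the zone graph is a skeleton when the node $q=(l,Z)$ is
given the numbers $b_q(x)=\min\{M,\inf_{v\in Z}v(x)\}$.
\end{lem}

These numbers are read off one row of the canonical difference bound matrix of $Z$.

\section{The Observer-Clock Algorithm of Al-Bataineh et al.}\label{sec:observer}

Algorithm~3 of \cite{ARF16} returns $\infty$ when a new symbolic state agrees with one of its
ancestors on the location and on the clocks of the automaton, and has a larger upper bound on
$\delta$. This condition is not sufficient. Take locations $l_0$ and $l_1$ with the invariant
$x\leq1$, and a location $l_2$ with the invariant $z\leq1$. An edge from $l_0$ to $l_1$ resets
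$z$. An edge from $l_1$ to $l_2$ and a loop at $l_2$ both reset $x$. The clock $z$ is reset by
time $1$ and never exceeds $1$, so the WCET is $2$. On arrival at $l_2$, the zone over $x$ and
$z$ is $x=0\land0\leq z\leq1$, and the upper bound on $\delta$ is $1$. After one iteration of
the loop this zone is unchanged, and the upper bound on $\delta$ is $2$. The test therefore
answers $\infty$.

A second problem remains even with a correct test. We exhibit it on a family that will also
give our lower bound.

\begin{defn}[Ladder automaton]
Let $k\geq2$ and $n,J\geq1$. Let $u\in\{0,\dots,J\}^k$, and let $w_i^0,w_i^1\in\Nat^k$ for
$1\leq i\leq n$. Assume that for every $\beta\in\{0,1\}^n$ all entries of
$s(\beta)=\sum_iw_i^{\beta_i}$ are at most $J$. The \emph{ladder automaton} has the clocks
$x_1,\dots,x_k$ and consists of the following parts in sequence.
\begin{itemize}
\item Round $0$ is a line of $k$ edges. Its $j$-th edge has the guard $x_j\leq jJ$ and resets
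$x_j$.
\item Round $i$, for $1\leq i\leq n$, is a choice $\beta_i\in\{0,1\}$ between two lines of $k$
edges with common endpoints. The $j$-th edge of the chosen line has the guard
$x_j\leq kJ+w^{\beta_i}_{i,j}$ and resets $x_j$.
\item A last edge, with the guard $\bigwedge_jx_j\leq(k+2-j)J-u_j$, enters the only final
location.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:ladder}
The WCET of a ladder automaton is
\[
(nk+k+2)J+\max_\beta\min_j\,(s_j(\beta)-u_j).
\]
Its zone graph has size $O(nk)$ without extrapolation, under $\Extra_M$ with the single
constant $M$, and under $\Extra_{LU}$ and $\Extra^+_{LU}$.
\end{lem}

For zones over $X\cup\{\delta\}$ at the same location, say that $Z'$ \emph{covers} $Z$ if each
$v\in Z$ has some $v'\in Z'$ with $v'(\delta)\geq v(\delta)$ that agrees with $v$ on $X$,
except on clocks that exceed their maximal constants in both. Inclusion implies covering. For
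the closed zones that arise here, covering is the test of \cite{BCM16} with the cost
$-\delta$.

\begin{cor}\label{cor:blowup}
For every $n$ there is an acyclic two-clock TA, with constants of $O(n)$ bits and a zone graph
of size $O(n)$, that has $2^n$ reachable zones at one location once $\delta$ is added. None of
these zones covers another.
\end{cor}

Covering is transitive and is preserved by successors. Hence an exploration that keeps
$\delta$ exact and discards only covered states has to store all of these zones.

\section{Computing WCET Without an Observer Clock}\label{sec:method}

We fix a skeleton of $\A$. We first eliminate the lower bounds, then replace the clocks by
counters, and finally collect the counter values in a finite graph.

\subsection{Eliminating the Lower Bounds}

Consider a root path $q_0,\dots,q_n$ with label $\pi=e_1\cdots e_n$.

\begin{defn}
A \emph{span} is a tuple $(i,j,x,c)$ such that $e_j$ has the upper bound $x<c$ or $x\leq c$,
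and $\rho(x,j)\leq i<j$. For $\eta\geq0$, a schedule is \emph{$\eta$-admissible} if every span
satisfies
\begin{equation}\label{eq:span}
b_{q_i}(x)+t_j-t_i\leq(1+\eta)\,c .
\end{equation}
\end{defn}

An admissible schedule need not be valid, since it may violate the lower bounds. Nevertheless
it cannot last much longer than the valid ones.

\begin{lem}\label{lem:chain}
Every valid schedule is $0$-admissible. Every $\eta$-admissible schedule satisfies
$t_n\leq(1+k\eta)\,D(\pi)$.
\end{lem}

For example, let $e_1$ reset $z$, let $e_2$ have the guard $x\leq1\land z\geq1$, and let $e_3$
have the guard $z\leq1$. Then $D(\pi)=1$, and simply deleting $z\geq1$ would raise it to $2$.
However $b_{q_2}(z)=1$, so the span $(2,3,z,1)$ forces $t_3=t_2$.

Admissibility can be checked in a forward manner. Say that an arc $q\to q'$ \emph{restarts} $x$
if its edge resets $x$ or if $b_{q'}(x)<b_q(x)$. Along a root path with a schedule, the
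\emph{shadow} of $x\in Y$ starts at $0$ and grows with time. On an arc $q\to q'$ its value $y$
becomes $b_{q'}(x)$ if the arc restarts $x$, and $\max\{y,b_{q'}(x)\}$ otherwise.

\begin{lem}\label{lem:shadow}
\begin{itemize}
\item[(a)] A schedule is $\eta$-admissible if and only if, for every $j$ and every upper bound
of $e_j$ with clock $x$ and constant $c$, the shadow of $x$ is at most $(1+\eta)c$ just before
step $j$.
\item[(b)] Suppose that $\pi$ has a valid schedule of duration $T$, and let $\Lambda\geq T$ be
an integer. Then there is a $0$-admissible integer schedule with $t_n\geq T$ in which every
delay $t_i-t_{i-1}$ is $0$, or is $\Lambda$, or ends with some shadow equal to a constant in
$K$.
\end{itemize}
\end{lem}

Part (b) is what will give the exponent $k-1$ in place of $k$.

\subsection{Floating-Point Counters}

For the given $\eps\in[0,1]$, and with the convention $k/0=\infty$, put
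\[
p=16\min\{\lceil k/\eps\rceil,M\},\qquad\alpha=2/p\leq1/8,
\]
\[
V=\{0,1,\dots,2p-1\}\cup\{m2^j: p\leq m<2p,\ j\geq1\}.
\]
Let $\rd b$ be the largest element of $V$ that does not exceed $b$. Let $g(v)$ be the gap from
$v\in V$ to the next element of $V$. It equals $1$ for $v<2p$, and $2^j$ for
$p2^j\leq v<p2^{j+1}$. Hence
\begin{equation}\label{eq:gap}
v/(2p)<g(v)\leq1+v/p .
\end{equation}

A \emph{counter} holds a value $v\in V$. When global time moves from $t-1$ to the integer $t$,
the value becomes $v+g(v)$ if $g(v)$ divides $t$, and is unchanged otherwise. Along a root
path with an integer schedule, we attach to each $x\in Y$ a counter that starts at $0$. On an
arc $q\to q'$ it is updated by
\begin{equation}\label{eq:update}
v:=\begin{cases}
\rd{b_{q'}(x)}&\text{if the arc restarts }x,\\
\max\{v,\rd{b_{q'}(x)}\}&\text{otherwise.}
\end{cases}
\end{equation}

Let $\omega$ be the least element of $V$ above $2M$, and let $V_\omega=V\cap[0,\omega]$. The
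\emph{window} of $y\in\Nat$ is
\[
\Win(y)=\{\min\{v,\omega\}: v\in V,\ |v-y|\leq4\alpha y\}.
\]

\begin{lem}\label{lem:counter}
\begin{itemize}
\item[(a)] Let $b,s,d\in\Nat$. If a counter holds $\rd b$ at time $s$ and only time passes,
then its value $v$ at time $s+d$ satisfies $|v-(b+d)|\leq\alpha(b+d)$.
\item[(b)] Along a root path with an integer schedule, the counter $v$ and the shadow $y$ of a
clock satisfy $|v-y|\leq\alpha y$ at all integer times, before and after each step.
\item[(c)] Every window has at most $65$ elements.
\end{itemize}
\end{lem}

We store only the truncated value $\min\{v,\omega\}$ of a counter. Put
$h=\lfloor\log_2M\rfloor$. For $t\geq1$, let $\lev(t)$ be the largest $a\leq h$ such that
$2^a$ divides $t$. For $0\leq a\leq h$ and $v\in V_\omega$, define
\[
\theta_a(v)=\begin{cases}
v+g(v)&\text{if }v<\omega\text{ and }g(v)\leq2^a,\\
v&\text{otherwise.}
\end{cases}
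\]
For $v<\omega$, the gap $g(v)$ is a power of two that is at most $\max\{1,2M/p\}\leq M$, so
$g(v)\leq2^h$. Therefore the passage from time $s$ to time $t\geq s$ acts on truncated
counters as
\[
\Theta_{s,t}=\theta_{\lev(t)}\circ\dots\circ\theta_{\lev(s+1)},
\]
which is the identity when $s=t$. Rule \eqref{eq:update} applies unchanged to truncated
counters, because $b_{q'}(x)<\omega$. Note that $\theta_a(v)\geq v$, and that $\theta_a(v)$ is
non-decreasing in both $a$ and $v$. We apply these maps, and the order $\leq$, to vectors
coordinate by coordinate.

\subsection{The Counter Graph}

\begin{defn}\label{def:H}
The vertices of the \emph{counter graph} $H$ are the pairs $(q,\sigma)$, with $q$ a node of
the skeleton and $\sigma\in V_\omega^Y$, such that at least one $x\in Y$ is \emph{anchored}:
\[
\sigma(x)\in\{\rd{b_q(x)},\ \omega\}\cup\bigcup_{c\in K}\Win(c).
\]
The initial vertex is $(q_0,\mathbf0)$. There are two kinds of arcs.
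\begin{itemize}
\item Let $q\to q'$ be an arc of the skeleton such that $\sigma(x)\leq(1+\alpha)c$ for each of
its upper bounds $x<c$ and $x\leq c$. It gives an \emph{action arc} from $(q,\sigma)$ to
$(q',\sigma')$, where $\sigma'$ is obtained by \eqref{eq:update}.
\item There is a \emph{delay arc} from a vertex $(q,\sigma)$ to a vertex $(q,\sigma')$ if
$\sigma\leq\sigma'$ and one of the following holds.
\begin{itemize}
\item[(D1)] $\sigma'=\theta_a(\sigma)$ for some $a\in\{0,\dots,h\}$.
\item[(D2)] For some $x\in Y$ and $c\in K$, the number $d=c-\lfloor\sigma(x)/(1-\alpha)\rfloor$
is positive and $\sigma'(z)\in\Win(\sigma(z)+d)$ for all $z\in Y$.
\item[(D3)] $\sigma'=(\omega,\dots,\omega)$.
\end{itemize}
\end{itemize}
\end{defn}

The pair $(q_0,\mathbf0)$ is a vertex because (S2) gives $b_{q_0}(x)=0$. The target of an
action arc is also a vertex. Indeed, let $x$ be anchored in $(q,\sigma)$. Either
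$\sigma'(x)=\rd{b_{q'}(x)}$, or the arc does not restart $x$ and
$\sigma'(x)=\sigma(x)>\rd{b_{q'}(x)}\geq\rd{b_q(x)}$. In both cases $x$ stays anchored.

\begin{defn}
A \emph{timed walk} is a walk in $H$ from the initial vertex, with an integer time at each
position and time $0$ at the start. An action arc leaves the time unchanged. A delay arc from
$(q,\sigma)$ to $(q,\sigma')$ may change the time from $s$ to any $t\geq s$ with
$\Theta_{s,t}(\sigma)\leq\sigma'$. Let $B$ be the supremum of the end times of the timed walks
whose last arc is an action arc into a location of $L_F$, with $\sup\emptyset=0$.
\end{defn}

A timed walk may overestimate the counters. In particular, every arc can be crossed without
spending any time.

\begin{thm}\label{thm:graph}
$\WCET(\A)\leq B\leq(1+\eps)\,\WCET(\A)$.
\end{thm}

\section{A Zone-based Algorithm for Approximating WCET of TA}\label{sec:algorithm}

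It remains to compute $B$. For a delay arc $\gamma$ from $(q,\sigma)$ to $(q,\sigma')$, put
\[
f_\gamma(s)=\sup\{t\geq s:\Theta_{s,t}(\sigma)\leq\sigma'\},\qquad f_\gamma(\infty)=\infty .
\]
The \emph{rank} of $\gamma$ is the largest $a\in\{0,\dots,h\}$ with
$\theta_a(\sigma)\leq\sigma'$, or $-1$ if there is none. An action arc has rank $-1$, and its
function $f_\gamma$ is the identity.

Inside a strongly connected component, a timed walk can visit any arc as often as it likes. If
the largest rank in the component is $r$, then time can advance until the next instant whose
level exceeds $r$. If $r=h$ there is no such instant. Algorithm~\ref{alg:wcet} uses this to
settle all the cycles of a component at once.

\begin{algorithm}[h]
\caption{Computing the WCET of a diagonal-free TA within a factor $1+\eps$}
\label{alg:wcet}
\textbf{Input}: $\A$, a skeleton of $\A$, and a rational $\eps\in[0,1]$\\
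build the part of $H$ that is reachable from $(q_0,\mathbf0)$\\
\textbf{for} each strongly connected component $C$, in topological order, \textbf{do}\\
\hspace*{12pt}$s:=\max\big(\{0\}\cup\{f_\gamma(\best(\nu)):\gamma\text{ is an arc from }
\nu\notin C\text{ into }C\}\big)$\\
\hspace*{12pt}$r:=$ the largest rank of an arc inside $C$, or $-1$ if there is no such arc\\
\hspace*{12pt}\textbf{if} $s=\infty$ or $r=h$ \textbf{then} $t^*:=\infty$\\
\hspace*{12pt}\textbf{else} $t^*:=2^{r+1}\big(\lfloor s/2^{r+1}\rfloor+1\big)-1$\\
\hspace*{12pt}$\best(\nu):=t^*$ for all $\nu\in C$\\
\textbf{return} $\max\big(\{0\}\cup\{\best(\nu):\nu\text{ has an action arc into a location of }
L_F\}\big)$
\end{algorithm}

\begin{thm}\label{thm:main}
For every diagonal-free TA $\A$, every skeleton of $\A$ and every rational $\eps\in[0,1]$,
Algorithm~\ref{alg:wcet} terminates and returns a value $B$ with
\[
\WCET(\A)\leq B\leq(1+\eps)\,\WCET(\A).
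\]
In particular, $B=\infty$ if and only if the WCET is infinite, and $B=\WCET(\A)$ when
$\eps=0$.
\end{thm}

Diagonal guards can be removed beforehand without changing the durations of runs
\cite{BPDG98}. The transformation may be exponential, and the parameters below then refer to
the transformed automaton.

\section{Complexity}\label{sec:complexity}

We count arithmetic and memory operations on integers of $O(\log(M|H|))$ bits, where $|H|$ is
the size of the counter graph.

\begin{thm}\label{thm:time}
On a skeleton of size $N$, Algorithm~\ref{alg:wcet} runs in time
\[
N\cdot|\A|^{O(1)}\cdot
\Big(c_0\min\Big\{M,\ \frac{k\log_2(2M)}{\eps}\Big\}\Big)^{k-1},
\]
where $c_0$ and the exponent of $|\A|$ are absolute constants.
\end{thm}

\begin{cor}
Let a diagonal-free TA be given with its $M$- or $LU$-extrapolated zone graph, of size $N$.
For fixed $k$, finiteness of the WCET can be decided in time $N\cdot|\A|^{O(1)}$, and for
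$0<\eps\leq1$ a safe $(1+\eps)$-approximation can be found in time
$N\cdot|\A|^{O(1)}\cdot(1/\eps)^{k-1}$. For $k=1$ the exact WCET can be found in time
$N\cdot|\A|^{O(1)}$, however many clocks occur in lower bounds.
\end{cor}

The next theorem shows that approximation is needed from $k=2$ onwards, unless
$\mathrm P=\mathrm{NP}$. It also shows that under SETH the exponent is the right one, even if
an arbitrary polynomial in $N$ is allowed.

\begin{thm}\label{thm:lower}
Consider acyclic TA with $k$ clocks and only non-strict upper bounds, given together with
their zone graph of any one of the kinds listed in Lemma~\ref{lem:ladder}.
\begin{itemize}
\item[(a)] For $k=2$, it is NP-hard to decide whether the WCET is at least a given integer.
\item[(b)] Assume SETH, and fix $k\geq2$ and $\kappa>0$. No algorithm computes a value $B$ as
in Theorem~\ref{thm:main}, for all $\eps\in(0,1]$, in time
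$(N+|\A|)^{O(1)}(1/\eps)^{k-1-\kappa}$. No algorithm computes the exact WCET in time
$(N+|\A|)^{O(1)}M^{k-1-\kappa}$.
\end{itemize}
\end{thm}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that the WCET of a diagonal-free TA can be recovered from its ordinary zone
graph, using only the least value of each clock in each zone. For a fixed number of
upper-bounded clocks, a safe bound of any prescribed relative precision takes time linear in
that graph, and under SETH the exponent of the precision is optimal.

The algorithm has not been implemented, and we have not tried to optimise its constants. An
experimental comparison with observer-based tools is the natural next step. It would also be
useful to know how much subsumption can be allowed while the zone graph is built, and whether
diagonal guards can be handled without first removing them.

\appendix

\section{Proofs}

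We use the standard facts on difference constraints \cite{CLRS}. Represent a constraint
$t_j-t_i\leq w$ by an arc $i\to j$ of weight $w$. If the system is feasible, then the supremum
of $t_j-t_i$ over its solutions is the distance $\dist(i,j)$. If moreover every vertex is
reachable from $0$, then $t_j=\dist(0,j)$ is the greatest solution with $t_0=0$.

\subsection{Proof of Lemma \ref{lem:skeleton}}

Let a root path with label $\pi$ end in $q=(l,Z)$. We claim that $R_\pi\subseteq Z$ and that
each $v\in Z$ satisfies $v\preceq v'$ for some $v'\in R_\pi$. At the root this is
\eqref{eq:extra}. The claim is preserved by taking successors because $\preceq$ is a
simulation. It is preserved by extrapolation because of \eqref{eq:extra} and transitivity. It
follows that $Z$ has a non-empty successor by $e$ exactly when $\pi e$ is executable, which
gives (S1).

The inclusion $R_\pi\subseteq Z$ gives $b_q(x)\leq\mu(\pi,x)$. Suppose that $\pi\pi'e$ is as
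in (S2), and let $c$ be the constant of the upper bound on $x$. Since $x$ does not decrease
along $\pi'$, we have $\mu(\pi,x)\leq c\leq\min\{\mathsf U(x),M\}$. Let $v\in Z$, and choose
$v'\in R_\pi$ with $v\preceq v'$. Either $v(x)\geq v'(x)$ or $v(x)>\mathsf U(x)$. In both
cases $v(x)\geq\mu(\pi,x)$. Hence $b_q(x)=\mu(\pi,x)$. \qed

\subsection{Proof of Lemma \ref{lem:ladder}}

Fix $\beta$. Adding up the guards on $x_j$ shows that the $j$-th edge of round $i$ is taken no
later than
\[
\tau_{i,j}=(ik+j)J+\sum_{1\leq i'\leq i}w^{\beta_{i'}}_{i',j}.
\]
In the same way, the last edge is taken no later than
$\tau=(nk+k+2)J+\min_j(s_j(\beta)-u_j)$. The sums above lie in $[0,J]$, so the numbers
$\tau_{i,j}$ are non-decreasing along the path. Also $\tau\geq(nk+k+1)J\geq\tau_{n,k}$. These
times therefore form a schedule, and it satisfies all guards. This proves the formula.

Number the steps of the rounds consecutively, and let $c_m$ be the constant of step $m$. For
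$m<k$ there is only one path of length $m$. For $m\geq k$, the valuation after step $m$ is
determined by the differences between $t_{m-k+1},\dots,t_m$. These times satisfy
\[
t_{m-k+1}\leq\dots\leq t_m,\qquad t_{m'}-t_{m-k+1}\leq c_{m'}\quad(m-k<m'\leq m),
\]
because the clock tested at step $m'$ was not reset at the steps $m-k+1,\dots,m'-1$.
Conversely, any differences that satisfy these conditions are realised by a valid schedule
with $t_0=\dots=t_{m-k+1}=0$. So the reachable zone depends only on the last $k$ edges. These
lie in at most two rounds, which leaves at most four zones per location. The zones at the
final location are successors of such zones. The graph without extrapolation thus has size
$O(nk)$.

In all these zones every clock is at most $M$, so $\Extra_M$ changes nothing. Every zone
contains $\mathbf0$ and there are no lower bounds, so the two $LU$-operators return the set of
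all valuations. They leave one node per location. \qed

\subsection{Proof of Corollary \ref{cor:blowup}}

Take $k=2$, $J=2^n$, $u=(0,0)$, $w_i^0=(2^{i-1},0)$ and $w_i^1=(0,2^{i-1})$. The $2^n$ vectors
$s(\beta)$ are distinct, and each has the coordinate sum $2^n-1$. The zone reached by $\beta$
at the end of round $n$ contains the valuation given by the times $\tau_{i,j}$ above. In it
$x_2=0$ and $x_1=J+s_2(\beta)-s_1(\beta)<2J$, so neither clock exceeds its maximal constant.
If the zone of $\beta'$ covers that of $\beta$, then $\beta'$ reaches the same values of $x_1$
and $x_2$ at least as late. Its last resets of the two clocks are then at least as late as
$\tau_{n,1}$ and $\tau_{n,2}$. This gives $s(\beta')\geq s(\beta)$, and so $\beta'=\beta$.
\qed

\subsection{Proof of Lemma \ref{lem:chain}}

Write $\mu_i(x)=\mu(e_1\cdots e_i,x)$. Take a valid schedule and a span $(i,j,x,c)$. By (S2),
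$b_{q_i}(x)\leq\mu_i(x)\leq t_i-t_{\rho(x,j)}$. Also $t_j-t_{\rho(x,j)}\leq c$. Together these
give \eqref{eq:span} with $\eta=0$.

For the second claim we may assume that $n\geq1$ and that $D=D(\pi)$ is finite. Make all
guards non-strict, and form the constraint graph on $\{0,\dots,n\}$. For each $j\geq1$ it has
\begin{itemize}
\item an arc $j\to j-1$ of weight $0$;
\item an arc $\rho(x,j)\to j$ of weight $c$ for each upper bound $c$ on a clock $x$ in $e_j$;
\item an arc $j\to\rho(x,j)$ of weight $-c$ for each lower bound $c$ on a clock $x$ in $e_j$.
\end{itemize}
The subgraph induced by $\{0,\dots,i\}$ is the constraint graph of $e_1\cdots e_i$. Let
$\dist_i$ denote distance in this subgraph. Every prefix of $\pi$ is executable by (S1). A
proper convex combination of a valid schedule and a solution of the non-strict system is
valid, so making the guards non-strict changes no supremum or infimum. Hence
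\[
D=\dist_n(0,n),\qquad\mu_i(x)=-\dist_i(i,\rho(x,i+1)).
\]

Let $P$ be a shortest path from $0$ to $n$ with no repeated vertex. Put $r_0=0$, and let
$r_\ell$ be the first vertex of $P$ that is larger than $r_{\ell-1}$. This defines
$0=r_0<r_1<\dots<r_m=n$, and all vertices that precede $r_\ell$ on $P$ are at most
$r_{\ell-1}$. The arc of $P$ that enters $r_\ell$ goes upwards. So it comes from an upper
bound of $e_{r_\ell}$, say with clock $x_\ell\in Y$ and constant $c_\ell$. It leaves the
vertex $s_\ell=\rho(x_\ell,r_\ell)\leq r_{\ell-1}$. Thus $(r_{\ell-1},r_\ell,x_\ell,c_\ell)$
is a span. Put $b_\ell=b_{q_{r_{\ell-1}}}(x_\ell)$. The equality case of (S2) gives
$b_\ell=\mu_{r_{\ell-1}}(x_\ell)$.

The part of $P$ from $r_{\ell-1}$ to $s_\ell$ stays inside $\{0,\dots,r_{\ell-1}\}$, and
$s_\ell=\rho(x_\ell,r_{\ell-1}+1)$. Its weight is therefore at least $-b_\ell$. Summing over
$\ell$ gives
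\begin{equation}\label{eq:sum1}
\sum_\ell(c_\ell-b_\ell)\leq D .
\end{equation}

Next put $\tau_i=\dist_n(0,i)$. These numbers are finite and non-decreasing, with $\tau_0=0$
and $\tau_n=D$. Since $P$ is a shortest path, $c_\ell=\tau_{r_\ell}-\tau_{s_\ell}$. Suppose
that $\ell<\ell'$ and $x_\ell=x_{\ell'}=x$. The path $P$ leaves each vertex at most once, so
$\rho(x,r_{\ell'})\neq\rho(x,r_\ell)$. By the definition of $\rho$, this forces
$s_{\ell'}\geq r_\ell$. The intervals $[\tau_{s_\ell},\tau_{r_\ell}]$ that belong to one clock
thus have disjoint interiors, and they lie in $[0,D]$. There are $k$ clocks in $Y$, so
\begin{equation}\label{eq:sum2}
\sum_\ell c_\ell\leq kD .
\end{equation}
For an $\eta$-admissible schedule, \eqref{eq:span}, \eqref{eq:sum1} and \eqref{eq:sum2} now
give
\[
t_n=\sum_\ell(t_{r_\ell}-t_{r_{\ell-1}})\leq\sum_\ell\big((1+\eta)c_\ell-b_\ell\big)
\leq D+k\eta D .
\]
This is the second claim. \qed

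\subsection{Proof of Lemma \ref{lem:shadow}}

(a) Let $e_j$ have an upper bound on $x$. For $\rho(x,j)\leq i<j$, condition (S2) gives
$b_{q_i}(x)=\mu_i(x)$. This number is $0$ for $i=\rho(x,j)$. It is non-decreasing in $i$,
since $x$ is not reset and a prefix of a valid schedule is valid. So no step strictly between
$\rho(x,j)$ and $j$ restarts $x$. The shadow of $x$ just before step $j$ is therefore
\[
\max\{b_{q_i}(x)+t_j-t_i:\rho(x,j)\leq i<j\},
\]
and (a) follows.

(b) Consider the system that consists of $t_0=0$, the constraints
$0\leq t_i-t_{i-1}\leq\Lambda$, and \eqref{eq:span} with $\eta=0$. By Lemma~\ref{lem:chain},
the given valid schedule is a solution. The system consists of difference constraints with
integer weights, and every vertex is reachable from $0$. So it has a greatest solution $t$,
which is integral and has $t_n\geq T$.

Suppose that $0<t_i-t_{i-1}<\Lambda$, and let $i'$ be the last index with $t_{i'}=t_i$. Adding
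$1$ to $t_i,\dots,t_{i'}$ keeps all delays in $[0,\Lambda]$. By maximality it must violate
\eqref{eq:span}. Hence there is a span $(i_0,j,x,c)$ with $i_0<i\leq j\leq i'$ and
$b_{q_{i_0}}(x)+t_j-t_{i_0}=c$. By the proof of (a), no step strictly between $i_0$ and $j$
restarts $x$. As $t_i=t_j$, the shadow of $x$ just before step $i$ is at least $c$. It is also
at most the shadow just before step $j$, which is at most $c$ by (a). So it equals $c\in K$.
\qed

\subsection{Proof of Lemma \ref{lem:counter}}

(a) For a counter with value $v$ at time $t$, put $\varphi=v+(t\bmod g(v))$. Consider the
passage from $t$ to $t+1$, and write $g=g(v)$.
\begin{itemize}
\item If $g$ does not divide $t+1$, then $\varphi$ grows by $1$.
\item If $g$ divides $t+1$, then $\varphi=v+g-1$ and the new value is $v+g$. If the gap is
unchanged, $\varphi$ grows by $1$. Otherwise the gap doubles, and $\varphi$ grows by $1$ or by
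$1+g$.
\end{itemize}
So in each time unit $\varphi$ grows by at least $1$, and by at most $1$ plus the increase of
the gap. Let $v_0=\rd b$. At time $s$ we have $0\leq\varphi-v_0\leq g(v_0)-1$. Consequently,
at time $s+d$ we have $0\leq\varphi-(v_0+d)\leq g(v)-1$. Also $0\leq\varphi-v\leq g(v)-1$, and
so $|v-(v_0+d)|\leq g(v)-1$.

Put $y=b+d$. We have $0\leq b-v_0\leq g(v_0)-1\leq g(v)-1$. By \eqref{eq:gap} it follows that
$v-y\leq v/p$ and $y-v\leq2v/p$. If $v\leq y$, the second inequality gives
$y-v\leq\alpha y$. If $v>y$, the first gives $v\leq2y$, and then $v-y\leq\alpha y$.

(b) The effect of one time unit is a non-decreasing map on $V$, so it commutes with maxima.
Let $i$ range over the steps from the last restart of $x$ onwards, with the start of the path
counted as a restart at step $0$. At time $t$, the shadow is the maximum of the numbers
$y_i=b_{q_i}(x)+t-t_i$. The counter is the maximum of the values $v_i$ of counters started
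from $\rd{b_{q_i}(x)}$ at time $t_i$. By (a), $(1-\alpha)y_i\leq v_i\leq(1+\alpha)y_i$ for
each $i$. The same inequalities then hold for the maxima.

(c) For $y=0$ the window is $\{0\}$. For $y>0$, the elements of $V$ in question lie in an
interval of length $16y/p$ and are at least $y/2$. By \eqref{eq:gap}, consecutive ones differ
by more than $y/(4p)$. So there are at most $65$ of them. \qed

\subsection{Proof of Theorem \ref{thm:graph}}

\emph{The upper bound on $B$.} Take a timed walk whose last arc is an action arc into $L_F$.
Its action arcs trace a root path whose label $\pi$ ends in $L_F$. Their times form an integer
schedule, and $t_n$ is the end time of the walk. The maps $\Theta_{s,t}$ and the updates
\eqref{eq:update} are non-decreasing. By induction along the walk, the truncated counters of
this schedule are therefore at most the vector $\sigma$ of the current vertex.

Consider a step with an upper bound $c$ on $x$. Just before it we have
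$\sigma(x)\leq(1+\alpha)c<\omega$. So the counter of $x$ is not truncated, and it is at most
$(1+\alpha)c$. By Lemma~\ref{lem:counter}(b), the shadow $y$ of $x$ satisfies
\[
y\leq\frac{1+\alpha}{1-\alpha}\,c\leq(1+3\alpha)c .
\]
By Lemma~\ref{lem:shadow}(a), the schedule is $3\alpha$-admissible. There are two cases.
\begin{itemize}
\item If $p=16\lceil k/\eps\rceil$, then $3\alpha k\leq\eps$, and Lemma~\ref{lem:chain} gives
$t_n\leq(1+\eps)D(\pi)$.
\item If $p=16M$, then $3\alpha c<1$. Since $y$ is an integer, $y\leq c$. The schedule is then
$0$-admissible, and Lemma~\ref{lem:chain} gives $t_n\leq D(\pi)$.
\end{itemize}
In both cases $t_n\leq(1+\eps)\WCET(\A)$.

\emph{The lower bound on $B$.} Let a non-empty path that ends in $L_F$ have a valid schedule
of duration $T$. By (S1) it labels a root path $q_0,\dots,q_n$. Take the schedule given by
Lemma~\ref{lem:shadow}(b) for some integer $\Lambda\geq\max\{T,2\omega\}$. We construct a
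timed walk that performs step $i$ at time $t_i$ and that always carries exactly the truncated
counters of this schedule. This will give $B\geq t_n\geq T$, and hence $B\geq\WCET(\A)$.

Suppose that the walk is at the vertex $(q_{i-1},\sigma)$ at time $s=t_{i-1}$. Let
$\Delta=t_i-s$. We first realise this delay.
\begin{itemize}
\item If $\Delta=0$, no delay arc is needed.
\item If $\Delta=\Lambda$, then by Lemma~\ref{lem:counter}(a) every counter reaches at least
$(1-\alpha)\Lambda\geq\omega$. One arc of type (D3) realises the delay.
\item Otherwise the shadow $y$ of some clock $x$ satisfies $y+\Delta=c\in K$. Its counter is
at most $(1+\alpha)y<\omega$, so it equals $\sigma(x)$. Since $y$ is an integer,
Lemma~\ref{lem:counter}(b) gives
\[
y\leq\lfloor\sigma(x)/(1-\alpha)\rfloor\leq(1+3\alpha)y .
\]
Hence the number $d$ in (D2) satisfies $d\leq\Delta$ and
$y+d\geq c-3\alpha y\geq(1-3\alpha)c$. Put $d^+=\max\{d,0\}$. At every integer time $t$ with
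$s+d^+\leq t\leq t_i$, the shadow of $x$ lies in $[(1-3\alpha)c,\,c]$. Its counter then lies
in $[(1-4\alpha)c,\,(1+\alpha)c]$, and so belongs to $\Win(c)$. Thus
$(q_{i-1},\Theta_{s,t}(\sigma))$ is a vertex for each such $t$.

If $d>0$, apply Lemma~\ref{lem:counter}(a) with $b=\sigma(z)$ for each $z\in Y$. It shows that
the $z$-coordinate of $\Theta_{s,s+d}(\sigma)$ belongs to $\Win(\sigma(z)+d)$. So one arc of
type (D2) takes the walk to time $s+d$. From time $s+d^+$, arcs of type (D1) take it to time
$t_i$, one unit at a time.
\end{itemize}
The schedule is $0$-admissible. So for each upper bound $c$ on a clock $x$ in $e_i$, the
shadow of $x$ is now at most $c$, and its counter is at most $(1+\alpha)c$. The action arc for
step $i$ is therefore present, and it updates the counters correctly. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The graph $H$ is finite, and the next proof shows how to evaluate the functions $f_\gamma$. So
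the algorithm terminates. By Theorem~\ref{thm:graph}, it suffices to show that $\best(\nu)$ is
the supremum of the times at which timed walks reach $\nu$. Every arc $\gamma$ has the
following three properties.
\begin{itemize}
\item[(i)] From time $s$, the arc can be crossed to exactly the integer times in
$[s,f_\gamma(s)]$.
\item[(ii)] The function $f_\gamma$ is non-decreasing.
\item[(iii)] $f_\gamma(t)>t$ if and only if $\lev(t+1)$ is at most the rank of $\gamma$.
\end{itemize}
All three are clear for an action arc. For a delay arc, (i) holds because $\sigma\leq\sigma'$
and $\Theta_{s,t}(\sigma)$ is non-decreasing in $t$. For (ii), let $s\leq s'\leq t$. Then
$\Theta_{s',t}(\sigma)\leq\Theta_{s',t}(\Theta_{s,s'}(\sigma))=\Theta_{s,t}(\sigma)$, so a
time $t\geq s'$ that is allowed from $s$ is also allowed from $s'$. Together with
$f_\gamma(s')\geq s'$, this gives (ii). Property (iii) holds because $\theta_a$ is
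non-decreasing in $a$.

We now argue by induction along the topological order. Let $C$ be a component, and let $s$,
$r$ and $t^*$ be as in the algorithm. By the induction hypothesis, (i) and (ii), the value $s$
is the supremum of the times at which timed walks enter $C$ or start in it. By (i), a walk can
move between any two vertices of $C$ without spending time. So all vertices of $C$ have the
same supremum, and it is $\infty$ if $s=\infty$.

Let $s$ be finite. It is then attained, since times are integers. Suppose that a walk is in
$C$ at a time $t$ with $\lev(t+1)\leq r$. It can move to an arc of rank $r$ inside $C$, and by
(i) and (iii) it can cross that arc to time $t+1$. If $r=h$ this is always possible, and the
supremum is $\infty$.

If $r<h$, then $\lev(t+1)>r$ exactly when $2^{r+1}$ divides $t+1$. The least such $t\geq s$ is
$t^*$, so the walk can reach time $t^*$. By (iii), every arc $\gamma$ inside $C$ has
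$f_\gamma(t^*)=t^*$. By (ii), no such arc leads from a time at most $t^*$ to a time beyond
$t^*$. The supremum is therefore $t^*$. \qed

\subsection{Proof of Theorem \ref{thm:time}}

Let $S=|V_\omega|$. Clearly $S\leq2M+2$. There are $2p$ elements of $V$ with gap $1$, and $p$
elements for each larger gap. Gaps below $\omega$ are at most $2^h$, so also
$S\leq p(h+2)+1$. Since $p\leq32k/\eps$, we get
\[
S=O(\min\{M,\ k\log_2(2M)/\eps\}).
\]

A vertex over a given node is determined by its first anchored clock, the value of that clock,
and the values of the other $k-1$ clocks. By Lemma~\ref{lem:counter}(c), there are at most
$k(65|K|+2)S^{k-1}$ vertices per node, and this description serves as an index into a table.
The same number bounds the action arcs that arise from one arc of the skeleton. Each vertex
has at most $h+2+k|K|\,65^k$ candidate delay arcs, which can be enumerated directly. So $H$
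has size $N\cdot|\A|^{O(1)}\cdot(65S)^{k-1}$ and can be built within this time. Its components
and their order are found in linear time \cite{CLRS}.

The rank of an arc takes $O(k(h+1))$ operations to compute. For a delay arc $\gamma$, the
value $f_\gamma(s)$ is $\infty$ if $\sigma'=(\omega,\dots,\omega)$. Otherwise it is one less
than the first time at which some counter $x$ with $\sigma'(x)<\omega$ exceeds $\sigma'(x)$. A
counter that needs $m\geq1$ further increments of the same size $g$ at time $t$ completes them
at time $(\lfloor t/g\rfloor+m)g$. There are at most $h+1$ sizes, so $f_\gamma(s)$ also takes
$O(k(h+1))$ operations. Each arc is evaluated once.

Finally, by Lemma~\ref{lem:counter}(a) every counter exceeds $2M$ after $3M$ time units. So a
finite $f_\gamma(s)$ is at most $s+3M$. Also a finite $t^*$ is less than $s+2^h\leq s+M$. All
finite times that occur are thus at most $4M|H|$, and they fit the stated word size. \qed

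\subsection{Proof of Theorem \ref{thm:lower}}

An instance of Subset Sum consists of positive integers $z_1,\dots,z_n\leq T$, and asks
whether some of them add up to $T$. The problem is NP-hard. Under SETH, for every $\kappa'>0$
there is a $\lambda>0$ such that it cannot be solved in time $O(T^{1-\kappa'}2^{\lambda n})$
\cite{ABHS19}.

Put $d=k-1$ and $R=\lfloor T^{1/d}\rfloor+1$, so that $R^d>T$. Write
$z_i=\sum_{j=1}^dz_{i,j}R^{j-1}$ with digits $0\leq z_{i,j}<R$. Call
$(u_1,\dots,u_d)\in\{0,\dots,nR-1\}^d$ a \emph{candidate} if $\sum_ju_jR^{j-1}=T$. Once
$u_1,\dots,u_{j-1}$ are fixed, $u_j$ is determined modulo $R$. So there are at most $n^d$
candidates, and for fixed $k$ they can be listed in polynomial time. A subset has the sum $T$
exactly when the sum of its digit vectors is a candidate.

For each candidate, build the ladder automaton with
\[
J=ndR,\qquad u_k=J-\sum_{j\leq d}u_j,
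\]
\[
w_i^0=(0,\dots,0,dR),\qquad
w_i^1=\Big(z_{i,1},\dots,z_{i,d},\ dR-\sum_{j\leq d}z_{i,j}\Big).
\]
The vectors $u$ and $s(\beta)$ are non-negative and have the coordinate sum $J$. In
particular, the conditions in the definition of a ladder automaton hold. Moreover
$\min_j(s_j(\beta)-u_j)$ is $0$ if $s(\beta)=u$, and is at most $-1$ otherwise.

Put $W^*=(nk+k+2)J$. By Lemma~\ref{lem:ladder}, the WCET is $W^*$ if the candidate is the sum
of the digit vectors of some subset, and is at most $W^*-1$ otherwise. By the same lemma, the
automaton and its zone graph can be constructed in time polynomial in $n$ and $\log T$. For
$k=2$ the only candidate is $u_1=T$, and this proves (a).

For (b) we may assume $\kappa<d$. Take $\eps=1/W^*$. If the WCET is $W^*$, then $B\geq W^*$.
Otherwise $B\leq(1+1/W^*)(W^*-1)<W^*$. Both $M$ and $1/\eps$ are $O(n^2T^{1/d})$. Running
either of the supposed algorithms on all candidates would therefore solve Subset Sum in time
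$T^{1-\kappa/d}(n+\log T)^{O(1)}$. This is $O(T^{1-\kappa/(2d)}2^{\lambda n})$ for every
$\lambda>0$, which contradicts the result of \cite{ABHS19} quoted above. \qed

\end{document}
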